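\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\K}{\mathrm{K}}
\newcommand{\CH}{\mathcal{H}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\CL}{\mathcal{L}}
\newcommand{\db}{\bar d}
\newcommand{\up}{{\upharpoonright}}
\newcommand{\prefix}{\sqsubseteq}
\renewcommand{\dim}{\mathrm{dim}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\numberwithin{equation}{section}

\begin{document}

\title{{\bf A Distance Formula for Randomness, Dimension,\\ and the Bernoulli Property}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence $S$ over a finite alphabet is {\it coarsely random} with respect to a
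probability measure $\beta$ if it can be made Martin-L\"of random by changing its
symbols on a set of density zero. Greenberg, Miller, Shen, and Westrick proved that,
for the uniform binary measure, these are the sequences of constructive dimension $1$.
For any computable ergodic measure $\beta$, a coarsely random sequence has the block
frequencies of $\beta$, and its dimension is the normalized entropy of $\beta$. We prove
that these two conditions characterize coarse randomness {\it if and only if} $\beta$ has
the Bernoulli property, i.e., is isomorphic to an independent process. For computable
$\beta$ with this property we prove the {\it distance formula}
\[
 \min\{d(S,R)\mid R\text{ is $\beta$-random}\}=\db(\alpha,\beta)
\]
for every $S$ whose frequencies and dimension are those of a stationary measure $\alpha$.
Here $d$ is the upper density of disagreement and $\db$ is Ornstein's distance. Neither
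the entropy nor any mixing rate is assumed to be computable. If $\beta$ is also strongly
positive and weakly Gibbs, we find exactly how far from randomness a sequence can be when
its Billingsley dimension $\dim^\beta(S)$ is at least $s$. In contrast, every computable,
strongly positive, weakly mixing measure without the Bernoulli property has a sequence of
Billingsley dimension $1$ at positive distance from the random sequences.
\end{abstract}

\section{Introduction}\label{se:1}

Let $\Sigma$ be an alphabet of $k$ symbols. The constructive dimension of a sequence
$S\in\Sigma^\infty$ \cite{Lutz03} and its constructive Billingsley dimension with respect
to a computable, strongly positive probability measure $\beta$ \cite{LM08} are given by
\begin{equation}\label{eq:dims}
 \dim(S)=\liminf_{n\to\infty}\frac{\K(S\up n)}{n\log k},\qquad
 \dim^\beta(S)=\liminf_{n\to\infty}\frac{\K(S\up n)}{\I_\beta(S\up n)},
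\end{equation}
where $S\up n$ is the prefix of length $n$, $\K$ is Kolmogorov complexity, and
$\I_\beta(w)=\log(1/\beta(w))$ \cite{May02,LM08}. Randomness determines these quantities.
If $\alpha$ is computable and ergodic and $R$ is $\alpha$-random, then $\dim(R)$ is the
normalized entropy $\CH_k(\alpha)=\CH(\alpha)/\log k$ \cite{Hoc09,Hoy12}. If $\alpha$ and
$\beta$ are computable, positive product measures, then Lutz's divergence formula
\cite{Lutz11} gives
\begin{equation}\label{eq:lutz}
 \dim^\beta(R)=\frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)},
\end{equation}
and Lutz proposed this number as a measure of how much $\alpha$ resembles $\beta$.

This paper is about the opposite direction. We ask when the dimension of a sequence forces
it to resemble a random sequence, symbol by symbol. Write $d(S,R)$ for the upper density
of the set of positions at which $S$ and $R$ differ, and let
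\[
 \Delta^\beta(S)=\inf\{d(S,R)\mid R\text{ is $\beta$-random}\}.
\]
Call $S$ {\it coarsely $\beta$-random} if $d(S,R)=0$ for some $\beta$-random $R$. For the
uniform measure $\mu$ on binary sequences, the question was answered by Greenberg, Miller,
Shen, and Westrick \cite{GMSW18}, following work on finite strings by Buhrman, Fortnow,
Newman, and Vereshchagin \cite{BFNV05}. They proved that
\begin{equation}\label{eq:gmsw}
 S\text{ is coarsely $\mu$-random}\iff\dim(S)=1,
\end{equation}
and they proved the sharp bound
\begin{equation}\label{eq:gmsw2}
 \Delta^\mu(S)\le\tfrac12-H^{-1}(\dim(S)),
\end{equation}
where $H$ is the binary entropy function on $[0,\frac12]$. Their proofs use the
independence of the coordinates and Harper's isoperimetric inequality for the cube. Neither
is available for a general ergodic measure.

We begin by identifying the classical quantity behind $\Delta^\beta$. Our first theorem,
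which has a short proof, is the {\it distance formula}
\begin{equation}\label{eq:dist}
 \Delta^\beta(S)=\db(\alpha,\beta)
\end{equation}
for all computable ergodic measures $\alpha$ and $\beta$ and all $\alpha$-random $S$. The
right-hand side is Ornstein's distance between stationary processes.

The central problem is whether randomness of $S$ can be replaced in \eqref{eq:dist} by a
hypothesis on dimension. Say that $S$ is {\it $\alpha$-normal} if each string $w$ occurs in
$S$ with limiting frequency $\alpha(w)$. Our second and principal theorem states that, for
a computable ergodic measure $\beta$, the equivalence
\begin{equation}\label{eq:main}
 S\text{ is coarsely $\beta$-random}\iff
 S\text{ is $\beta$-normal and }\dim(S)=\CH_k(\beta)
\end{equation}
holds for all $S$ {\it if and only if $\beta$ has the Bernoulli property}, i.e., is
isomorphic to a product measure. Moreover, in this case \eqref{eq:dist} holds, with the
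infimum attained, for every stationary $\alpha$ and every $\alpha$-normal $S$ of dimension
$\CH_k(\alpha)$. Here $\alpha$ need not be computable or ergodic.

Thus, among computable ergodic measures, the class singled out by Ornstein's isomorphism
theory is exactly the class for which correct frequencies and maximal information density
amount to Martin-L\"of randomness up to a negligible set of errors. The description in
\eqref{eq:main} refers only to individual sequences. It holds, for example, for all
computable mixing Markov chains and their computable finite-alphabet factors
\cite{FO70,Orn74}. It fails for Kalikow's $T,T^{-1}$ process \cite{Kal82}, although that
process is computable and has a trivial tail.

Our third theorem returns to Billingsley dimension. Let $\beta$ be a computable, strongly
positive, weakly Gibbs measure with the Bernoulli property, such as a computable stationary
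Markov chain with positive transition probabilities. We prove that, for all $s\in[0,1]$,
\begin{equation}\label{eq:sharp}
 \max\{\Delta^\beta(S)\mid\dim^\beta(S)\ge s\}
 =\sup\left\{\db(\alpha,\beta)\ \left|\ \frac{\CH(\alpha)}{\CH(\alpha)+\D(\alpha||\beta)}\ge s\right.\right\},
\end{equation}
where $\alpha$ ranges over the stationary measures. So the ratio in \eqref{eq:lutz}, found
by studying random sequences, controls the distance to randomness of all sequences. The
bound \eqref{eq:gmsw2} is the case $\beta=\mu$. Without any Gibbs hypothesis, we show that
a computable, strongly positive, weakly mixing $\beta$ must have the Bernoulli property if
$\dim^\beta(S)=1$ is to imply coarse randomness, and that this property suffices when
$\beta$ has exponential rates of convergence for frequencies and entropy.

The upper bounds in the second and third theorems come from one {\it comparison theorem}.
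For computable $\beta$ with the Bernoulli property, it gives each sequence $S$ a
$\beta$-random companion that is, at every large length, asymptotically at least as close
to $S$ as $\beta$ is to some stationary measure having the frequencies of $S$ and at least
its information density. From \cite{GMSW18} we take the plan of imposing blockwise error
tolerances inside an effectively closed set of random sequences and finishing by
compactness. Two obstacles are new. The blocks are dependent, and we have no effective rate
for either the entropy theorem or Ornstein's theorem. We meet the first by counting the
continuations of a string within an effectively closed set of typical sequences. We meet
the second by running each stage of the construction forever. This produces a random
sequence, whose own rate of convergence then defines the set used in the next stage.

Section \ref{se:2} collects background. Section \ref{se:3} proves \eqref{eq:dist} for
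random sequences, section \ref{se:4} proves the comparison theorem, section \ref{se:5}
treats \eqref{eq:main}, and section \ref{se:6} treats Billingsley dimension. Proofs of the
supporting lemmas that are not given in these sections appear in the appendix.

\section{Preliminaries}\label{se:2}

\subsection{Strings, frequencies, and distances}

We fix $\Sigma=\{0,\dots,k-1\}$ with $k\ge2$. Logarithms are base $2$, the empty string is
$\lambda$, and $T$ is the left shift on $\Sigma^\infty$. We write $w\prefix S$ if $w$ is a
prefix of $S$, $[w]$ for the set of such $S$, and $S[a,b)$ for the string in positions
$a,\dots,b-1$. For $x,y\in\Sigma^n$, $d(x,y)$ is the fraction of positions at which $x$ and
$y$ differ. For $A\subseteq\Sigma^n$ we put $d(x,A)=\min_{y\in A}d(x,y)$ and
$A^\epsilon=\{x\mid d(x,A)\le\epsilon\}$. For sequences,
$d(S,R)=\limsup_n d(S\up n,R\up n)$.

For nonempty strings $x$ and $w$, let $\pi_x(w)$ be the number of possibly overlapping
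occurrences of $w$ in $x$, divided by $|x|$. A probability measure $\alpha$ on
$\Sigma^\infty$ is identified with the function $\alpha(w)=\alpha([w])$. We compare such
functions in the norm
\[
 \|f\|=\sum_{w\ne\lambda}(2k)^{-|w|}|f(w)|,
\]
which induces pointwise convergence on $[0,1]$-valued functions and weak convergence on
measures. At most $|w|$ occurrences of $w$ cross a given boundary, and
$\sum_w(2k)^{-|w|}|w|=2$, so
\begin{equation}\label{eq:concat}
 \bigl\|\,|xy|\pi_{xy}-|x|\pi_x-|y|\pi_y\,\bigr\|\le2.
\end{equation}
A sequence $S$ is {\em $\alpha$-normal} (or generic for $\alpha$) if
$\pi_{S\up n}\to\alpha$.

\subsection{Stationary measures and Ornstein's distance}

A probability measure is {\em stationary} if it is $T$-invariant. The terms {\em ergodic}
and {\em weakly mixing} have their usual meanings and include stationarity. We write
$\alpha^{(m)}$ for the restriction of $\alpha$ to $\Sigma^m$. The {\em entropy} of a
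stationary measure is $\CH(\alpha)=\lim_m\CH(\alpha^{(m)})/m=\inf_m\CH(\alpha^{(m)})/m$,
where $\CH(\alpha^{(m)})$ is Shannon entropy. It is affine and upper semicontinuous on the
compact set of stationary measures. A general reference is \cite{Shi96}.

A {\em joining} of stationary measures $\alpha$ and $\beta$ is a stationary distribution
$\kappa$ of a pair $(X,Y)$ of sequences with marginals $\alpha$ and $\beta$.
{\em Ornstein's distance} is the metric
\[
 \db(\alpha,\beta)=\min_\kappa\kappa\{X[0]\ne Y[0]\}.
\]
For probability measures $p$ and $q$ on $\Sigma^m$, the metric $\db_m(p,q)$ is the least
expected value of $d(x,y)$ over all couplings of $p$ and $q$.

Given $p$ on $\Sigma^m$, let $p^\infty$ be the distribution of a concatenation of
independent blocks with distribution $p$, and let $\tilde p$ be the average of the images
of $p^\infty$ under $T^0,\dots,T^{m-1}$. Then $\tilde p$ is ergodic,
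\begin{equation}\label{eq:block}
 \CH(\tilde p)=\frac{\CH(p)}m,\qquad\text{and}\qquad
 \Bigl\|\tilde p-\sum_xp(x)\pi_x\Bigr\|\le\frac2m.
\end{equation}
We write $u_A$ for the uniform measure on a nonempty set $A\subseteq\Sigma^m$. The
following facts are standard, and we include their proofs in the appendix.

\begin{lemma}\label{lm:dbar}
Let $\alpha$ and $\beta$ be stationary.
\begin{enumerate}[(a)]
\item The metric $\db$ is lower semicontinuous with respect to weak convergence.
\item If $|x_i|=|y_i|\to\infty$, $\pi_{x_i}\to\alpha$, and $\pi_{y_i}\to\beta$, then
 $\liminf_id(x_i,y_i)\ge\db(\alpha,\beta)$.
\item If $\alpha$ and $\beta$ are ergodic, then an ergodic joining attains
 $\db(\alpha,\beta)$.
\item If $\beta$ is ergodic, then $\db(\cdot,\beta)$ is affine.
\item If $\beta$ is ergodic for $T^m$, then $\db_m(p,\beta^{(m)})\le\db(\tilde p,\beta)$
 for all $p$ on $\Sigma^m$.
\item For each $\epsilon>0$ there is an ergodic $\alpha'$ with
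 $\|\alpha'-\alpha\|\le\epsilon$, $\CH(\alpha')\ge\CH(\alpha)$, and
 $\db(\alpha',\beta)\ge\db(\alpha,\beta)-\epsilon$.
\end{enumerate}
\end{lemma}

\subsection{The Bernoulli property}

A stationary measure has the {\em Bernoulli property} if its two-sided extension is
isomorphic, as a measure-preserving system, to the shift on an independent, identically
distributed process. Such a measure is mixing, hence ergodic for every $T^m$.

\begin{theorem}[Ornstein \cite{Orn74}, Ornstein and Weiss \cite{OW74}; see also
{\cite[Chapter IV]{Shi96}}]\label{th:orn}
For an ergodic measure $\beta$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\beta$ has the Bernoulli property.
\item $\beta$ is {\em finitely determined}: if $\alpha_j$ are ergodic, $\alpha_j\to\beta$,
 and $\CH(\alpha_j)\to\CH(\beta)$, then $\db(\alpha_j,\beta)\to0$.
\item $\beta$ is {\em very weak Bernoulli}: for each $\epsilon>0$ there is an $m$ such
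 that, for all $L$,
 \[\sum_{u\in\Sigma^L}\beta(u)\,\db_m(\beta^{(m)}_u,\beta^{(m)})<\epsilon,\]
 where $\beta^{(m)}_u(x)=\beta(ux)/\beta(u)$ for $x\in\Sigma^m$.
\end{enumerate}
\end{theorem}

We need a version of (2) in which the limit is arbitrary. It follows by a copying argument
of the kind used in Ornstein's theory.

\begin{lemma}\label{lm:cont}
Let $\beta$ have the Bernoulli property. If $\alpha_n$ and $\alpha$ are stationary,
$\alpha_n\to\alpha$, and $\liminf_n\CH(\alpha_n)\ge\CH(\alpha)$, then
$\db(\alpha_n,\beta)\to\db(\alpha,\beta)$. In particular, for each $\eta>0$ there is a
$\delta>0$ such that, for all stationary $\gamma$,
\begin{equation}\label{eq:fd}
 \|\gamma-\beta\|\le\delta\ \text{ and }\ \CH(\gamma)\ge\CH(\beta)-\delta
 \implies\db(\gamma,\beta)\le\eta.
\end{equation}
\end{lemma}

\subsection{Randomness, complexity, and dimension}

We use prefix-free Kolmogorov complexity $\K$, and we take \eqref{eq:dims} as the definition
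of the two dimensions. See \cite{SUV17} for the basic facts recalled here. The {\em coding
theorem} says that $\K(w)\le\log(1/f(w))+O(1)$ for every lower semicomputable
$f:\Sigma^*\to[0,\infty)$ with finite sum. A set $P\subseteq\Sigma^\infty$ is
{\em effectively closed} if $\{w\mid[w]\cap P=\emptyset\}$ is computably enumerable (c.e.).

For any probability measure $\beta$ and any $c\in\N$, let
\[
 P^\beta_c=\{R\mid\K(R\up n)\ge\I_\beta(R\up n)-c\text{ for all }n\}.
\]
Kraft's inequality gives
\begin{equation}\label{eq:kraft}
 \beta(P^\beta_c)\ge1-2^{-c},
\end{equation}
whether or not $\beta$ is computable. If $\beta$ is computable, then the sets $P_c^\beta$
are uniformly effectively closed, and by the Levin--Schnorr theorem their union is the set
of Martin-L\"of random, or {\em $\beta$-random}, sequences. If $B_1,B_2,\dots$ is a
computable sequence of clopen sets with $\sum_i\beta(B_i)<\infty$, then each $\beta$-random
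sequence lies in only finitely many $B_i$.

\begin{theorem}[effective ergodic theorems]\label{th:erg}
Let $\beta$ be computable and ergodic, and let $R$ be $\beta$-random.
\begin{enumerate}
\item \cite{Vyu98} $R$ is $\beta$-normal.
\item \cite{Hoc09,Hoy12} $\I_\beta(R\up n)/n$ and $\K(R\up n)/n$ both converge to
 $\CH(\beta)$.
\item \cite{BDHMS12,FGMN12} If $C$ is effectively closed and $\beta(C)>0$, then
 $T^tR\in C$ for some $t$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lm:easy}
\begin{enumerate}[(a)]
\item If $\alpha$ is stationary and $S$ is $\alpha$-normal, then
 $\limsup_n\K(S\up n)/n\le\CH(\alpha)$.
\item If $\beta$ is computable and ergodic and $S$ is coarsely $\beta$-random, then $S$ is
 $\beta$-normal and $\dim(S)=\CH_k(\beta)$.
\end{enumerate}
\end{lemma}

A measure $\beta$ is {\em strongly positive} if there is a $c>0$ with
$\beta(wa)\ge c\beta(w)$ for all $w\in\Sigma^*$ and $a\in\Sigma$. Then $\I_\beta(w)$ lies
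between two positive multiples of $|w|$. We say that $S$ has {\em sublinear
$\beta$-deficiency} if
\[
 \I_\beta(S\up n)\le\K(S\up n)+o(n).
\]
For computable, strongly positive $\beta$ this is equivalent to $\dim^\beta(S)=1$, because
$\K(w)\le\I_\beta(w)+O(\log|w|)$.

\section{Distance formula for random sequences}\label{se:3}

This section shows that a single random sequence determines Ornstein's distance. The lower
bound is the classical fact in Lemma \ref{lm:dbar}(b). For the upper bound we cannot assume
that an optimal joining is computable, so we use it only to show that an effectively closed
set has positive measure.

\begin{theorem}[distance formula for random sequences]\label{th:random}
If $\alpha$ and $\beta$ are computable ergodic measures, then
$\Delta^\beta(S)=\db(\alpha,\beta)$ for every $\alpha$-random sequence $S$.
\end{theorem}

\begin{proof}
Part 1 of Theorem \ref{th:erg} and Lemma \ref{lm:dbar}(b) give
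$\Delta^\beta(S)\ge\db(\alpha,\beta)$.

Let $Q=\bigcap_{t\ge0}T^t(P^\beta_{t+2})$. This set is effectively closed. By stationarity,
$\beta(T^t(P^\beta_{t+2}))\ge\beta(P^\beta_{t+2})$, so $\beta(Q)\ge\frac12$ by
\eqref{eq:kraft}. Let $q>\db(\alpha,\beta)$ be rational, and let $\kappa$ be an ergodic
joining attaining $\db(\alpha,\beta)$. By the ergodic theorem there is an $N$ for which
\[
 \{(X,Y)\mid Y\in Q\text{ and }d(X\up n,Y\up n)\le q\text{ for all }n\ge N\}
\]
has positive $\kappa$-measure. Its projection $C$ to the first coordinate is effectively
closed by compactness, and $\alpha(C)>0$. By part 3 of Theorem \ref{th:erg}, $T^tS\in C$
for some $t$. Hence $d(T^tS,Y)\le q$ for some $Y\in Q$. We have $Y=T^tR$ for a
$\beta$-random $R$, and $d(S,R)\le q$.
\end{proof}

\section{Random approximations of arbitrary sequences}\label{se:4}

In this section $\beta$ is a computable measure with the Bernoulli property, and
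$S\in\Sigma^\infty$ is arbitrary. We first note that an effectively closed set of random
sequences cannot be very thin in a cylinder that it meets. The idea is Ku\v{c}era's
\cite{Kuc85}.

\begin{lemma}\label{lm:thick}
If $P\subseteq P^\beta_1$ is effectively closed, then there is a $b>0$ such that
\[
 \beta(P\cap[w])\ge\frac{b\,\beta(w)}{(|w|+2)^2}
\]
whenever $P\cap[w]\ne\emptyset$.
\end{lemma}

We never commit to a prefix of the random sequence that we are building, since that prefix
might contain information about later parts of $S$. We commit only to bounds on its
distance from $S$.

\begin{definition}
A {\em schedule} is a list $\sigma=((n_1,t_1),(n_2,t_2),\dots)$ of integers
$0=n_0<n_1<n_2<\cdots$ and rationals $t_i\in[0,1]$. We write $\sigma\up i$ for its first
$i$ entries, $m_i=n_i-n_{i-1}$, and $x_i=S[n_{i-1},n_i)$.
\begin{enumerate}
\item A sequence $Y$ {\em obeys} the $i$th entry if $d(x_i,Y[n_{i-1},n_i))\le t_i$.
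\item An infinite schedule is {\em admissible} if $\K(\sigma\up i)=o(n_i)$ and some member
 of $P^\beta_1$ obeys all of its entries.
\item The $i$th entry is {\em $\epsilon$-justified} if
 $1/\epsilon\le m_i\le\epsilon n_{i-1}$ and there is a stationary measure $\gamma_i$ with
 \begin{gather}
 \|\gamma_i-\pi_{x_i}\|\le\epsilon,\label{eq:j1}\\
 \K(S\up n_i)-\K(S\up n_{i-1})\le m_i(\CH(\gamma_i)+\epsilon),\label{eq:j2}\\
 t_i\le\db(\gamma_i,\beta)+\epsilon.\label{eq:j3}
 \end{gather}
\end{enumerate}
\end{definition}

The next lemma is the core of the paper.

\begin{lemma}[rescheduling lemma]\label{lm:stage}
Let $\sigma$ be an admissible schedule, and let $\epsilon>0$. For all sufficiently large
$I$, the list $\sigma\up I$ extends to an admissible schedule in which every entry after the
$I$th is $\epsilon$-justified.
\end{lemma}

\begin{proof}
Let $X\in P^\beta_1$ obey $\sigma$. Let $\eta\le\epsilon/2$ be the reciprocal of a positive
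integer, choose $\ell$ with $2^{-\ell}\le\eta$, and choose $\delta$ for $\eta$ as in
\eqref{eq:fd}. Fix rationals $\theta$ and $h$ with $0<\theta\le\eta\delta/10$ and
$|h-\CH(\beta)|<\theta$. Since $X$ is $\beta$-random, Theorem \ref{th:erg} gives an $M$ such
that $X$ belongs to
\[
 P=\bigl\{Y\in P^\beta_1\bigm|\ \|\pi_{Y\up n}-\beta\|\le\theta\text{ and }
 |\I_\beta(Y\up n)-hn|\le\theta n\text{ for all }n\ge M\bigr\}.
\]
The set $P$ is effectively closed, because a violation of one of the displayed conditions
can be expressed as a strict inequality between computable reals. Take $b$ for $P$ as in
Lemma \ref{lm:thick}. The constants implicit below depend on the choices made so far, but
not on $I$ or $i$. We take $I$ large enough that $n_I\ge M$.

Suppose that $i\ge I$, that we have extended $\sigma\up I$ to a list $\tau$ of $i$ entries,
and that some member of $P$ obeys $\tau$. For $i=I$, the sequence $X$ is such a member. Put
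\[
 n=n_i,\qquad m=\lceil\eta n\rceil,\qquad n_{i+1}=n+m,\qquad x=S[n,n+m),
\]
and consider the nonempty set
\[
 Z=\{Y[n,n+m)\mid Y\in P\text{ obeys }\tau\}.
\]
Let $t_{i+1}$ be the least integer multiple of $\eta$ that is at least $d(x,Z)$. Some member
of $P$ obeys the extended list, so the recursion continues and defines an infinite schedule
$\sigma'$. By compactness, some member of $P$ obeys all of $\sigma'$. Only $O(\log n_i)$ of
the first $i$ entries are new, and each new entry is specified by one of $1+1/\eta$
tolerances. Hence
\begin{equation}\label{eq:short}
 \K(\sigma'\up i)\le\K(\sigma\up I)+O(\log n_i),
\end{equation}
and $\sigma'$ is admissible.

We now show that entry $i+1$ is $\epsilon$-justified if $I$ is large. The bounds
$1/\epsilon\le m\le\epsilon n$ are then clear. Note also that
$\theta(2n+m)\le3\theta m/\eta\le0.3\,\delta m$.

We first compare $u_Z$ with $\beta^{(m)}$. Let $y=Y\up n$ for some $Y\in P$ that obeys
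$\tau$. Every member of $P\cap[y]$ obeys $\tau$, and so has its next $m$ symbols in $Z$.
Lemma \ref{lm:thick} and the definition of $P$ give
\[
 \frac{b}{(n+2)^2}\,2^{-(h+\theta)n}\le\beta(P\cap[y])\le|Z|\,2^{-(h-\theta)(n+m)}.
\]
Therefore
\[
 \log|Z|\ge hm-\theta(2n+m)-O(\log n)\ge(\CH(\beta)-\delta)m
\]
for large $I$. Each $z\in Z$ satisfies $m\|\pi_z-\beta\|\le\theta(2n+m)+2$, by
\eqref{eq:concat} and the definition of $P$. It now follows from \eqref{eq:block} that
$\CH(\tilde u_Z)\ge\CH(\beta)-\delta$ and
$\|\tilde u_Z-\beta\|\le0.3\,\delta+4/m\le\delta$. By \eqref{eq:fd} and Lemma
\ref{lm:dbar}(e),
\begin{equation}\label{eq:Z}
 \db_m(u_Z,\beta^{(m)})\le\eta.
\end{equation}

Next let
\[
 F=\{x'\in\Sigma^m\mid d(x',Z)>t_{i+1}-\eta\text{ and }
 \pi_{x'}(w)=\pi_x(w)\text{ whenever }1\le|w|\le\ell\}.
\]
Then $x\in F$ by the choice of $t_{i+1}$. We claim that $\gamma=\tilde u_F$ justifies the
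entry. By \eqref{eq:block}, $\|\gamma-\pi_x\|\le2^{-\ell}+2/m\le\epsilon$, which is
\eqref{eq:j1}. Every member of $F$ is farther than $t_{i+1}-\eta$ from every member of $Z$,
so Lemma \ref{lm:dbar}(e) and \eqref{eq:Z} give
\[
 \db(\gamma,\beta)\ge\db_m(u_F,\beta^{(m)})\ge\db_m(u_F,u_Z)-\eta\ge t_{i+1}-2\eta,
\]
which yields \eqref{eq:j3}.

Finally, a string $z\in\Sigma^m$ is outside $Z$ exactly when $[yz]\cap P=\emptyset$ for
every $y\in\Sigma^n$ that meets the tolerances in $\tau$. Thus the complement of $Z$ can be
enumerated from $S\up n$ and $\tau$. It follows that $F$ can be enumerated from $S\up n$,
the list $\sigma'\up(i+1)$, and $O(\log n)$ bits giving the numbers of occurrences in $x$ of
the strings of length at most $\ell$. Describing $x$ by its place in this enumeration and
using \eqref{eq:short}, we obtain
\[
 \K(S\up(n+m))\le\K(S\up n)+\log|F|+\K(\sigma\up I)+O(\log n).
\]
Here $\log|F|=m\CH(\gamma)$. Since $\K(\sigma\up I)=o(n_I)$, $n\ge n_I$, and $m\ge\eta n$,
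the last two terms total at most $\epsilon m$ for large $I$. This proves \eqref{eq:j2}.
\end{proof}

\begin{theorem}[comparison theorem]\label{th:compare}
Let $\beta$ be a computable measure with the Bernoulli property. For every
$S\in\Sigma^\infty$ there exist a $\beta$-random sequence $R$ and stationary measures
$\alpha_1,\alpha_2,\dots$ such that, as $n\to\infty$,
\begin{gather}
 \|\alpha_n-\pi_{S\up n}\|=o(1),\label{eq:c1}\\
 \CH(\alpha_n)\ge\K(S\up n)/n-o(1),\label{eq:c2}\\
 d(S\up n,R\up n)\le\db(\alpha_n,\beta)+o(1).\label{eq:c3}
\end{gather}
\end{theorem}

\begin{proof}
The schedule $\sigma_0$ with $n_i=2^i$ and $t_i=1$ is admissible. For $j\ge1$, obtain
$\sigma_j$ from $\sigma_{j-1}$ by Lemma \ref{lm:stage} with $\epsilon=1/j$ and $I=I_j$,
where $I_1<I_2<\cdots$. These schedules converge entrywise to a schedule $\sigma$ whose
$i$th entry is $(1/j)$-justified for $I_j<i\le I_{j+1}$. Each finite part of $\sigma$ is
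obeyed by a member of the compact set $P^\beta_1$, so some $R\in P^\beta_1$ obeys all of
$\sigma$.

For $i>I_1$ let $\gamma_i$ be the measure that justifies the $i$th entry, and for
$i\le I_1$ let $\gamma_i=\beta$. For $n_r\le n<n_{r+1}$, put
\[
 \alpha_n=\sum_{i=1}^r\frac{m_i}{n_r}\gamma_i,
\]
and put $\alpha_n=\beta$ for $n<n_1$. First take $n=n_r$. Since $m_i\to\infty$, we have
$r=o(n_r)$, so \eqref{eq:concat} and \eqref{eq:j1} give \eqref{eq:c1}. The inequalities
\eqref{eq:j2} telescope, and entropy is affine, so \eqref{eq:c2} holds. We have
$d(S\up n_r,R\up n_r)\le\sum_{i\le r}m_it_i/n_r$, so \eqref{eq:j3} and Lemma
\ref{lm:dbar}(d) give \eqref{eq:c3}.

For $n_r<n<n_{r+1}$ we have $n-n_r=o(n)$. Passing from $n_r$ to $n$ therefore changes the
frequencies and the distance by $o(1)$ and increases the complexity by at most $o(n)$.
\end{proof}

\section{Distance formula for normality and constructive dimension}\label{se:5}

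This section proves our principal theorem. The following lemma complements Theorem
\ref{th:compare} by turning measures that are far from $\beta$ into a sequence that is far
from every $\beta$-random sequence. It is proved by splicing longer and longer samples from
the given measures.

\begin{lemma}[splicing lemma]\label{lm:splice}
Let $\beta$ be computable and ergodic. Let $\alpha_j$ be ergodic measures with
$\alpha_j\to\alpha$, $\CH(\alpha_j)\to h$, and $\db(\alpha_j,\beta)\to r$. Then there is an
$\alpha$-normal sequence $S$ with $\dim(S)\ge h/\log k$ and $\Delta^\beta(S)\ge r$.
\end{lemma}

\begin{theorem}[distance formula and the Bernoulli property]\label{th:main}
For a computable ergodic measure $\beta$, the following are equivalent.
\begin{enumerate}[(1)]
\item $\beta$ has the Bernoulli property.
\item For every stationary measure $\alpha$ and every $\alpha$-normal sequence $S$ with
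 $\dim(S)=\CH_k(\alpha)$,
 \[\min\{d(S,R)\mid R\text{ is $\beta$-random}\}=\db(\alpha,\beta).\]
\item A sequence $S$ is coarsely $\beta$-random if and only if $S$ is $\beta$-normal and
 $\dim(S)=\CH_k(\beta)$.
\item Every $\beta$-normal sequence $S$ with $\dim(S)=\CH_k(\beta)$ has
 $\Delta^\beta(S)=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (1), and let $\alpha$ and $S$ be as in (2). Random sequences are normal, so Lemma
\ref{lm:dbar}(b) gives $d(S,R)\ge\db(\alpha,\beta)$ for every $\beta$-random $R$. Now take
$R$ and $\alpha_n$ from Theorem \ref{th:compare}. By \eqref{eq:c1} and \eqref{eq:c2},
$\alpha_n\to\alpha$ and $\liminf_n\CH(\alpha_n)\ge\CH(\alpha)$. Lemma \ref{lm:cont} and
\eqref{eq:c3} then give $d(S,R)\le\db(\alpha,\beta)$. This proves (2).

The case $\alpha=\beta$ of (2), together with Lemma \ref{lm:easy}(b), gives (3). Clearly (3)
implies (4).

Suppose that (1) fails. By Theorem \ref{th:orn}, there are ergodic measures
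$\alpha_j\to\beta$ with $\CH(\alpha_j)\to\CH(\beta)$ and $\db(\alpha_j,\beta)\to r>0$. Lemma
\ref{lm:splice} gives a $\beta$-normal $S$ with $\dim(S)\ge\CH_k(\beta)$ and
$\Delta^\beta(S)\ge r$. By Lemma \ref{lm:easy}(a), $\dim(S)=\CH_k(\beta)$, so (4) fails.
\end{proof}

In particular, the infimum in Theorem \ref{th:random} is attained whenever $\beta$ has the
Bernoulli property.

\section{Billingsley dimension and distance to randomness}\label{se:6}

We now drop the hypothesis of normality and ask what the number $\dim^\beta(S)$ alone says
about $\Delta^\beta(S)$.

A stationary measure $\beta$ is {\em weakly Gibbs} if there is a continuous function
$\varphi:\Sigma^\infty\to\R$ such that
\[
 \I_\beta(S\up n)=\sum_{i<n}\varphi(T^iS)+o(n)
\]
uniformly in $S$. Positive product measures and stationary Markov chains with positive
transition probabilities are strongly positive and weakly Gibbs, and they have the Bernoulli
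property \cite{FO70}. If $\beta$ is weakly Gibbs and $\alpha$ is stationary, then the
Kullback--Leibler divergence rate
\[
 \D(\alpha||\beta)=\lim_{n\to\infty}\frac1n\sum_{w\in\Sigma^n}\alpha(w)\log\frac{\alpha(w)}{\beta(w)}\ge0
\]
exists, and
\[
 \CL(\alpha):=\CH(\alpha)+\D(\alpha||\beta)=\int\varphi\,d\alpha
\]
is continuous and affine. We have $\CL(\beta)=\CH(\beta)$, and $\CL$ is positive if $\beta$
is strongly positive. Since $\varphi$ is a uniform limit of functions of finitely many
coordinates, all stationary $\alpha_n$ and all $S$ satisfy
\begin{equation}\label{eq:freq}
 \|\alpha_n-\pi_{S\up n}\|\to0\implies\I_\beta(S\up n)=n\CL(\alpha_n)+o(n).
\end{equation}
This plays the role of the frequency divergence lemma of \cite{Lutz11}. For $s\in[0,1]$, let
\[
 \Phi^\beta(s)=\sup\{\db(\alpha,\beta)\mid\alpha\text{ is stationary and }\CH(\alpha)\ge s\CL(\alpha)\},
\]
which is the right-hand side of \eqref{eq:sharp}.

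\begin{theorem}[sharp distance bound]\label{th:sharp}
Let $\beta$ be a computable, strongly positive, weakly Gibbs measure with the Bernoulli
property, and let $s\in[0,1]$. For every $S$ with $\dim^\beta(S)\ge s$ there is a
$\beta$-random $R$ with $d(S,R)\le\Phi^\beta(s)$. Moreover, some $S$ with
$\dim^\beta(S)\ge s$ has $\Delta^\beta(S)=\Phi^\beta(s)$.
\end{theorem}

\begin{proof}
Let $\dim^\beta(S)\ge s$, and take $R$ and $\alpha_n$ from Theorem \ref{th:compare}. By
\eqref{eq:c1}, \eqref{eq:c2}, and \eqref{eq:freq},
\begin{equation}\label{eq:almost}
 \CH(\alpha_n)\ge s\CL(\alpha_n)-o(1).
\end{equation}
By \eqref{eq:c3}, it suffices to show that $\limsup_n\db(\alpha_n,\beta)\le\Phi^\beta(s)$.

Suppose that $s<1$, and fix $t\in(0,1)$. Since $\CH(\beta)-s\CL(\beta)>0$, the measure
$\alpha_n'=(1-t)\alpha_n+t\beta$ satisfies $\CH(\alpha_n')\ge s\CL(\alpha_n')$ for large
$n$. By Lemma \ref{lm:dbar}(d),
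$(1-t)\db(\alpha_n,\beta)=\db(\alpha_n',\beta)\le\Phi^\beta(s)$ for these $n$. Now let
$t\to0$.

Suppose that $s=1$. Pass to a subsequence along which $\db(\alpha_n,\beta)$ tends to its
limit superior and $\alpha_n$ tends to some $\alpha$. By \eqref{eq:almost} and upper
semicontinuity,
\[
 \CH(\alpha)\ge\limsup_n\CH(\alpha_n)\ge\liminf_n\CH(\alpha_n)\ge\CL(\alpha)\ge\CH(\alpha).
\]
Hence $\CH(\alpha)=\CL(\alpha)$, and Lemma \ref{lm:cont} gives
$\db(\alpha_n,\beta)\to\db(\alpha,\beta)\le\Phi^\beta(1)$.

For the second assertion, take a maximizing sequence in the definition of $\Phi^\beta(s)$,
apply Lemma \ref{lm:dbar}(f) to its $j$th term with $\epsilon=1/j$, and pass to a
subsequence. This gives ergodic measures $\alpha_j\to\alpha$ with
$\CH(\alpha_j)\to h\ge s\CL(\alpha)$ and $\db(\alpha_j,\beta)\to r\ge\Phi^\beta(s)$. The
sequence $S$ of Lemma \ref{lm:splice} has $\Delta^\beta(S)\ge\Phi^\beta(s)$. It is
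$\alpha$-normal, so $\dim^\beta(S)\ge h/\CL(\alpha)\ge s$ by \eqref{eq:freq}. The first
assertion gives the reverse bound on $\Delta^\beta(S)$.
\end{proof}

\begin{corollary}\label{co:gibbs}
Let $\beta$ be computable, ergodic, strongly positive, and weakly Gibbs. The coarsely
$\beta$-random sequences are exactly those with $\dim^\beta(S)=1$ if and only if $\beta$ has
the Bernoulli property and $\D(\alpha||\beta)>0$ for every stationary $\alpha\ne\beta$.
\end{corollary}

\begin{proof}
By \eqref{eq:freq}, a $\beta$-normal sequence of dimension $\CH_k(\beta)$ has
$\dim^\beta(S)=1$. This applies to all coarsely $\beta$-random sequences. If $\beta$ lacks
the Bernoulli property, then by Theorem \ref{th:main} it also applies to a sequence that is
not coarsely $\beta$-random. If $\beta$ has the Bernoulli property, then by Theorem
\ref{th:sharp} the two classes coincide exactly when $\Phi^\beta(1)=0$, and this is the
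stated condition on $\D$.
\end{proof}

For product measures, the setting of \eqref{eq:lutz}, the bound is a finite-dimensional
optimization. For probability measures $p$ and $\beta$ on $\Sigma$, write $|p-\beta|$ for
their total variation distance, and put $g_s(p)=(1-s)\CH(p)-s\D(p||\beta)$.

\begin{corollary}\label{co:product}
If $\beta$ is the product measure induced by a computable, positive probability measure on
$\Sigma$, then
\[
 \Phi^\beta(s)=\max\bigl\{t|p-\beta|+(1-t)|p'-\beta|\bigm| t\,g_s(p)+(1-t)g_s(p')\ge0\bigr\},
\]
where $t\in[0,1]$ and $p,p'$ are probability measures on $\Sigma$. In particular, if
$\dim^\beta(S)=s>0$, then
\[
 \Delta^\beta(S)\le\sqrt{\frac{(1-s)\ln k}{2s}}.
\]
\end{corollary}

\begin{proof}
The $\db$-distance between two product measures is the total variation distance between
their one-symbol marginals. Mixtures of two product measures and Lemma \ref{lm:dbar}(d)
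therefore show that $\Phi^\beta(s)$ is at least the stated maximum.

Conversely, let $\CH(\alpha)\ge s\CL(\alpha)$, let $X$ be the two-sided process with
distribution $\alpha$, and let $p$ be the conditional distribution of $X[0]$ given the past.
Then $\E g_s(p)=\CH(\alpha)-s\CL(\alpha)\ge0$. As in Marton's argument \cite{Mar86}, couple
each $X[i]$ optimally with a symbol $Y[i]$ of distribution $\beta$, conditionally on the
past of $X$ and using fresh randomness. The symbols $Y[i]$ are independent, so
$\db(\alpha,\beta)\le\E|p-\beta|$. The point $(\E|p-\beta|,\E g_s(p))$ lies in the convex
hull of the compact connected planar set of pairs $(|q-\beta|,g_s(q))$. By Fenchel's form of
Carath\'eodory's theorem, it is a convex combination of two such pairs. This proves the
formula. Finally, $\E\D(p||\beta)\le\frac{1-s}s\log k$, and the inequalities of Pinsker and
Jensen give the last bound.
\end{proof}

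For the uniform binary measure, $g_s(p)=\CH(p)-s$, and concavity of entropy shows that the
maximum is $\frac12-H^{-1}(s)$. This recovers \eqref{eq:gmsw} and \eqref{eq:gmsw2}.

We finish by removing the Gibbs hypothesis in the case of dimension $1$. Splicing is no
longer useful, because $\beta$ may give very small probability to samples from nearby
measures. Instead we condition $\beta$ itself on side information of small rate. The idea
that such conditioning detects failure of the Bernoulli property comes from the extremality
criterion of Ornstein's theory (see \cite{OW87}). What we need in addition is control of the
probability of every prefix.

\begin{lemma}\label{lm:thin}
Let $\beta$ be weakly mixing without the Bernoulli property. There is a rational
$\epsilon>0$ for which the following holds. Let $\delta>0$, and let $V$ be a nonempty set of
strings of equal length and positive $\beta$-measure. Then, for arbitrarily large $n$, there
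are rational probability measures $\nu_v$ $(v\in V)$, each on the extensions of $v$ in
$\Sigma^n$, such that
\begin{enumerate}[(i)]
\item $\nu_v(w)<2^{\delta|w|+1}\beta(w)/\beta(v)$ whenever $v\prefix w$, $|w|\le n$, and
 $\nu_v(w)>0$, where $\nu_v(w)$ is the total mass of the extensions of $w$; and
\item the union $A$ of their supports has $\beta(A^\epsilon)<\delta$.
\end{enumerate}
\end{lemma}

Say that $\beta$ has {\em exponential rates} if, for each $\epsilon>0$, the measure of
\[
 \{x\in\Sigma^n\mid\|\pi_x-\beta\|>\epsilon\text{ or }|\I_\beta(x)-n\CH(\beta)|>\epsilon n\}
\]
decays exponentially in $n$. Marton and Shields \cite{MS94} proved that exponential rates
and the Bernoulli property together are equivalent to their blowing-up property, and that
all finitary codings of independent processes have it.

\begin{theorem}[Billingsley dimension one]\label{th:one}
Let $\beta$ be computable and weakly mixing.
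\begin{enumerate}
\item If $\beta$ lacks the Bernoulli property, then some sequence $S$ of sublinear
 $\beta$-deficiency has $\Delta^\beta(S)>0$.
\item If $\beta$ has the Bernoulli property and exponential rates, then every sequence of
 sublinear $\beta$-deficiency is coarsely $\beta$-random.
\end{enumerate}
If $\beta$ is strongly positive, then sublinear $\beta$-deficiency may be replaced in both
parts by $\dim^\beta(S)=1$.
\end{theorem}

\begin{proof}
For part 1, take $\epsilon$ from Lemma \ref{lm:thin}, and put $n_0=0$ and $A_0=\{\lambda\}$.
For $j\ge1$, apply the lemma with $V=A_{j-1}$ and $\delta=2^{-j}$ to obtain $n_j>2n_{j-1}$,
measures $\nu_v$, and the union $A_j\subseteq\Sigma^{n_j}$ of their supports. By (i), the
members of $A_j$ have positive $\beta$-measure. Conditions (i) and (ii) are c.e., so these
objects can be found by search, and the sequence $A_1,A_2,\dots$ is computable.

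Let $\nu$ be the measure on $\Sigma^\infty$ obtained by extending each $v\in A_{j-1}$
according to $\nu_v$. If $n_{j-1}<|w|\le n_j$ and $\nu(w)>0$, then multiplying the
inequalities (i) gives
\[
 \I_\beta(w)-\I_\nu(w)\le j+\sum_{i<j}2^{-i}n_i+2^{-j}|w|\le j+j2^{1-j}|w|=o(|w|).
\]
By \eqref{eq:kraft} we may choose $S\in P^\nu_1$. Then $S$ has sublinear $\beta$-deficiency,
and $S\up n_j\in A_j$ for all $j$. By (ii), each $\beta$-random $R$ has
$R\up n_j\notin A_j^\epsilon$ for all large $j$. Hence $\Delta^\beta(S)\ge\epsilon$.

For part 2, let $S$ have sublinear $\beta$-deficiency. Fix rationals $\epsilon>0$ and $h$
with $|h-\CH(\beta)|<\epsilon$. The set
\[
 B=\{x\mid\|\pi_x-\beta\|>\epsilon\text{ or }\bigl|\I_\beta(x)-h|x|\bigr|>2\epsilon|x|\}
\]
is c.e., and $\sum_{x\in B}2^{c|x|}\beta(x)<\infty$ for some rational $c>0$. By the coding
theorem, $\K(x)\le\I_\beta(x)-c|x|+O(1)$ for $x\in B$, so only finitely many prefixes of $S$
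lie in $B$. As $\epsilon$ is arbitrary, $S$ is $\beta$-normal and
$\I_\beta(S\up n)/n\to\CH(\beta)$. Sublinear deficiency and Lemma \ref{lm:easy}(a) now give
$\dim(S)=\CH_k(\beta)$, and Theorem \ref{th:main} applies.
\end{proof}

Ergodicity cannot replace weak mixing in part 1. For the stationary measure on
$\{0101\cdots,1010\cdots\}$, only these two sequences have sublinear deficiency, and both
are random. We leave open the problem of characterizing, among measures that are neither
weakly Gibbs nor of exponential rates, those for which sublinear deficiency implies coarse
randomness.

\begin{thebibliography}{99}

\bibitem{BDHMS12} L.~Bienvenu, A.~R. Day, M.~Hoyrup, I.~Mezhirov, and A.~Shen.
A constructive version of Birkhoff's ergodic theorem for Martin-L\"of random points.
{\em Information and Computation}, 210:21--30, 2012.

\bibitem{BFNV05} H.~Buhrman, L.~Fortnow, I.~Newman, and N.~Vereshchagin.
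Increasing Kolmogorov complexity. In {\em STACS 2005}, pages 412--421.

\bibitem{FGMN12} J.~N.~Y. Franklin, N.~Greenberg, J.~S. Miller, and K.~M. Ng.
Martin-L\"of random points satisfy Birkhoff's ergodic theorem for effectively closed sets.
{\em Proc. Amer. Math. Soc.}, 140:3623--3628, 2012.

\bibitem{FO70} N.~A. Friedman and D.~S. Ornstein.
On isomorphism of weak Bernoulli transformations.
{\em Advances in Mathematics}, 5:365--394, 1970.

\bibitem{GMSW18} N.~Greenberg, J.~S. Miller, A.~Shen, and L.~B. Westrick.
Dimension 1 sequences are close to randoms.
{\em Theoretical Computer Science}, 705:99--112, 2018. arXiv:1709.05266.

\bibitem{Hoc09} M.~Hochman.
Upcrossing inequalities for stationary sequences and applications.
{\em Annals of Probability}, 37:2135--2149, 2009.

\bibitem{Hoy12} M.~Hoyrup. The dimension of ergodic random sequences.
In {\em STACS 2012}, pages 567--576. arXiv:1107.1149.

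\bibitem{Kal82} S.~A. Kalikow. $T,T^{-1}$ transformation is not loosely Bernoulli.
{\em Annals of Mathematics}, 115:393--409, 1982.

\bibitem{Kuc85} A.~Ku\v{c}era. Measure, $\Pi^0_1$-classes and complete extensions of PA.
In {\em Recursion Theory Week}, Lecture Notes in Mathematics 1141, pages 245--259.
Springer, 1985.

\bibitem{Lutz03} J.~H. Lutz. The dimensions of individual strings and sequences.
{\em Information and Computation}, 187:49--79, 2003.

\bibitem{Lutz11} J.~H. Lutz. A divergence formula for randomness and dimension.
{\em Theoretical Computer Science}, 412:166--177, 2011. arXiv:0811.1825.

\bibitem{LM08} J.~H. Lutz and E.~Mayordomo. Dimensions of points in self-similar fractals.
{\em SIAM Journal on Computing}, 38:1080--1112, 2008.

\bibitem{Mar86} K.~Marton. A simple proof of the blowing-up lemma.
{\em IEEE Transactions on Information Theory}, 32:445--446, 1986.

\bibitem{MS94} K.~Marton and P.~C. Shields.
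The positive-divergence and blowing-up properties.
{\em Israel Journal of Mathematics}, 86:331--348, 1994.

\bibitem{May02} E.~Mayordomo.
A Kolmogorov complexity characterization of constructive Hausdorff dimension.
{\em Information Processing Letters}, 84:1--3, 2002.

\bibitem{Orn74} D.~S. Ornstein. {\em Ergodic Theory, Randomness, and Dynamical Systems}.
Yale University Press, 1974.

\bibitem{OW74} D.~S. Ornstein and B.~Weiss.
Finitely determined implies very weak Bernoulli.
{\em Israel Journal of Mathematics}, 17:94--104, 1974.

\bibitem{OW87} D.~S. Ornstein and B.~Weiss.
Entropy and isomorphism theorems for actions of amenable groups.
{\em Journal d'Analyse Math\'ematique}, 48:1--141, 1987.

\bibitem{SUV17} A.~Shen, V.~A. Uspensky, and N.~Vereshchagin.
{\em Kolmogorov Complexity and Algorithmic Randomness}. American Mathematical Society, 2017.

\bibitem{Shi96} P.~C. Shields. {\em The Ergodic Theory of Discrete Sample Paths}.
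American Mathematical Society, 1996.

\bibitem{Vyu98} V.~V. V'yugin. Ergodic theorems for individual random sequences.
{\em Theoretical Computer Science}, 207:343--361, 1998.

\end{thebibliography}

\newpage\appendix
\section{Appendix -- Proofs of the Supporting Lemmas}

\begin{proof}[{\bf Proof of Lemma \ref{lm:dbar}}]
For (a), take a weak limit of optimal joinings. For (b), any limit point of the block
frequencies of the pairs $(x_i,y_i)$ is a joining of $\alpha$ and $\beta$. For (c), almost
every ergodic component of an optimal joining is again an optimal joining.

For (d) and (e), recall that if one invariant probability measure is absolutely continuous
with respect to another, then its density is an invariant function. In particular, the two
are equal when the second is ergodic.

Let $\alpha=\sum_it_i\alpha_i$ be a finite convex combination of stationary measures with
all $t_i>0$. Mixing joinings gives $\db(\alpha,\beta)\le\sum_it_i\db(\alpha_i,\beta)$.
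Conversely, let $\kappa$ be an optimal joining of $\alpha$ and $\beta$, and let $\kappa_i$
have density $\frac{d\alpha_i}{d\alpha}(X)$ with respect to $\kappa$. Then $\kappa_i$ is
stationary with first marginal $\alpha_i$. Its second marginal is absolutely continuous with
respect to $\beta$, so it is $\beta$. Since $\kappa=\sum_it_i\kappa_i$, (d) follows.

For (e), let $\kappa$ be an ergodic optimal joining of $\tilde p$ and $\beta$. We have
$p^\infty\le m\tilde p$, and both measures are $T^m$-invariant. Let $\kappa'$ have density
$\frac{dp^\infty}{d\tilde p}(X)$ with respect to $\kappa$. As above, $\kappa'$ is invariant
under $T^m\times T^m$ and has marginals $p^\infty$ and $\beta$. The convergence
$d(X\up n,Y\up n)\to\db(\tilde p,\beta)$ holds $\kappa$-almost surely, hence
$\kappa'$-almost surely. By invariance and bounded convergence, the $\kappa'$-expectation of
$d(X\up m,Y\up m)$ is $\db(\tilde p,\beta)$.

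For (f), take $\alpha'=\tilde p$ with $p=\alpha^{(m)}$ and $m$ large, and use
\eqref{eq:block} and (a).
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:cont}}]
First let $\alpha=\beta$. Apply Lemma \ref{lm:dbar}(f) to $\alpha_n$ with $\epsilon=1/n$. The
resulting ergodic measures $\alpha_n'$ converge to $\beta$, and their entropies converge to
$\CH(\beta)$ by upper semicontinuity. By Theorem \ref{th:orn},
$\db(\alpha_n,\beta)\le\db(\alpha_n',\beta)+1/n\to0$. This proves \eqref{eq:fd}.

For general $\alpha$, Lemma \ref{lm:dbar}(a) gives
$\liminf_n\db(\alpha_n,\beta)\ge\db(\alpha,\beta)$. Let $\eta>0$, take $\delta$ as in
\eqref{eq:fd}, and choose $m$ with $4/m<\delta$ and
$\CH(\alpha^{(m)})/m<\CH(\alpha)+\delta$. Let $\kappa$ be an optimal joining of $\alpha$ and
$\beta$. For $x,y\in\Sigma^m$, let $W(y|x)=\kappa([x]\times[y])/\alpha(x)$, and let
$W(\cdot|x)$ be an arbitrary probability measure if $\alpha(x)=0$.

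Cut a sequence with distribution $\alpha_n$ into blocks $X_1,X_2,\dots$ of length $m$, and
pass them independently through the channel $W$ to obtain $Y_1,Y_2,\dots$. Averaging the
joint distribution over $m$ shifts gives a joining of $\alpha_n$ with a stationary measure
$\gamma_n$. As $n\to\infty$, the distribution of $(X_1,Y_1)$ tends to the restriction of
$\kappa$ to blocks of length $m$. Hence
\[
 \limsup_n\db(\alpha_n,\gamma_n)\le\db(\alpha,\beta)
 \qquad\text{and}\qquad
 \limsup_n\|\gamma_n-\beta\|\le\frac4m<\delta.
\]
Writing $X^r$ and $Y^r$ for the first $r$ blocks, we have
\begin{align*}
 \CH(Y^r)&=\CH(X^r)+\CH(Y^r|X^r)-\CH(X^r|Y^r)\\
 &\ge rm\CH(\alpha_n)+r\CH(Y_1|X_1)-r\CH(X_1|Y_1)\\
 &=rm\CH(\alpha_n)+r\CH(Y_1)-r\CH(X_1).
\end{align*}
Averaging over shifts does not change the entropy rate, so
\[
 \liminf_n\CH(\gamma_n)\ge\CH(\alpha)+\frac{\CH(\beta^{(m)})-\CH(\alpha^{(m)})}m>\CH(\beta)-\delta.
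\]
Thus $\db(\gamma_n,\beta)\le\eta$ for large $n$, and
$\limsup_n\db(\alpha_n,\beta)\le\db(\alpha,\beta)+\eta$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:easy}}]
For (a), fix $\ell$, and let $F_n$ be the set of strings of length $n$ in which each string
of length at most $\ell$ occurs as often as it does in $S\up n$. Then
\[
 \K(S\up n)\le\log|F_n|+O(\log n)=n\CH(\tilde u_{F_n})+O(\log n),
\]
and $\|\tilde u_{F_n}-\alpha\|\le2^{-\ell}+o(1)$. Let $n\to\infty$ and then
$\ell\to\infty$, and use upper semicontinuity of entropy.

For (b), if $d(S,R)=0$, then $\|\pi_{S\up n}-\pi_{R\up n}\|\to0$. Also
$|\K(S\up n)-\K(R\up n)|=o(n)$, because $o(n)$ changes can be described in $o(n)$ bits. Now
apply Theorem \ref{th:erg} to $R$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:thick}}]
Write $P$ as the intersection of a computable decreasing sequence of clopen sets $C_s$. For
each $j\ge1$ and $w\in\Sigma^*$, search for an $s$ such that
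\[
 \beta(C_s\cap[w])<\frac{4^{-j}\beta(w)}{(|w|+2)^2},
\]
and if one is found, put $C_s\cap[w]$ into the open set $U_j$. Then
$\beta(U_j)\le4^{-j}\sum_{n\ge0}(n+2)^{-2}\le4^{-j}$. Write $U_j$ as a disjoint union of
cylinders $[v]$, $v\in G_j$, with the sets $G_j$ uniformly c.e. The function
$f(v)=\sum_{j:\,v\in G_j}2^j\beta(v)$ is lower semicomputable and has sum at most $1$. By the
coding theorem, $\K(v)\le\I_\beta(v)-j+O(1)$ for all $v\in G_j$ with $\beta(v)>0$. Cylinders
of measure zero miss $P_1^\beta$, so $U_j\cap P^\beta_1=\emptyset$ for some $j$. Take
$b=4^{-j}$. If the asserted inequality fails for $w$, then the search for $j$ and $w$
succeeds, so $P\cap[w]\subseteq U_j\cap P_1^\beta=\emptyset$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:splice}}]
By the ergodic theorem, there are integers $t_1<t_2<\cdots$ and sets
$G_i\subseteq\Sigma^{t_i}$ such that $\beta(G_i)>1-2^{-i}$ and $\|\pi_y-\beta\|<1/i$ for all
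$y\in G_i$. These conditions are c.e., so we may take the sequence of sets $G_i$ to be
computable. Every $\beta$-random $R$ then has $R\up t_i\in G_i$ for all large $i$.

Let $X_1,X_2,\dots$ be independent sequences, with $X_j$ distributed according to
$\alpha_j$. By the ergodic theorem and the Shannon--McMillan--Breiman theorem, there are
integers $M_j$ such that, with probability at least $1-2^{-j}$, all $n\ge M_j$ satisfy
\begin{equation}\label{eq:s1}
 \|\pi_{X_j\up n}-\alpha_j\|\le\frac1j\qquad\text{and}\qquad
 \I_{\alpha_j}(X_j\up n)\ge n\Bigl(\CH(\alpha_j)-\frac1j\Bigr).
\end{equation}
We choose $0=N_0<N_1<\cdots$ recursively, and write $L_j=N_j-N_{j-1}$. Almost surely $vX_j$
is $\alpha_j$-normal for every $v\in\Sigma^{N_{j-1}}$, and then Lemma \ref{lm:dbar}(b) gives
$\liminf_id((vX_j)\up t_i,G_i)\ge\db(\alpha_j,\beta)$. We can therefore choose
$N_j=t_{i(j)}$ so large that $N_j\ge jN_{j-1}$, $N_j\ge jM_{j+1}$, $L_j\ge M_j$, and, with
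probability at least $1-2^{-j}$,
\begin{equation}\label{eq:s2}
 d\bigl((vX_j)\up N_j,\,G_{i(j)}\bigr)\ge\db(\alpha_j,\beta)-\frac1j
 \quad\text{for all }v\in\Sigma^{N_{j-1}}.
\end{equation}

Let $S=(X_1\up L_1)(X_2\up L_2)\cdots$, and let $\nu$ be its distribution. By the
Borel--Cantelli lemma and \eqref{eq:kraft}, we can fix an outcome for which \eqref{eq:s1}
and \eqref{eq:s2} hold for all large $j$ and $\K(S\up n)\ge\I_\nu(S\up n)-O(1)$. By
\eqref{eq:s2}, $d(S,R)\ge r$ for every $\beta$-random $R$.

For $N_j\le n<N_{j+1}$, the string $S\up n$ consists of a prefix of length
$N_{j-1}\le n/j$, the string $X_j\up L_j$, and the string $X_{j+1}\up(n-N_j)$. The last piece
has length either at least $M_{j+1}$ or at most $n/j$. So, for large $j$, all but $2n/j$
symbols of $S\up n$ lie in at most two pieces to which \eqref{eq:s1} applies. Hence
$\pi_{S\up n}\to\alpha$ by \eqref{eq:concat}. By independence,
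\[
 \I_\nu(S\up n)\ge\I_{\alpha_j}(X_j\up L_j)+\I_{\alpha_{j+1}}(X_{j+1}\up(n-N_j))\ge hn-o(n),
\]
so $\dim(S)\ge h/\log k$.
\end{proof}

\begin{proof}[{\bf Proof of Lemma \ref{lm:thin}}]
By Theorem \ref{th:orn}, there is a rational $\epsilon>0$ such that, for every $m$, some $L$
satisfies
\begin{equation}\label{eq:notvwb}
 \sum_{u\in\Sigma^L}\beta(u)\,\db_m(\beta_u^{(m)},\beta^{(m)})\ge3\epsilon.
\end{equation}
Given $\delta$ and $V$, choose $m$ with $\CH(\beta^{(m)})-m\CH(\beta)<\delta m/2$, and then
choose such an $L$. For $u\in\Sigma^L$ and $x\in\Sigma^m$ with $\beta(ux)>0$, let
$\iota(u,x)=\log\frac{\beta(ux)}{\beta(u)\beta(x)}$. The conditional entropy of $m$ symbols
given any finite past is at least $m\CH(\beta)$, so
\begin{equation}\label{eq:info}
 \sum_{u,x}\beta(ux)\iota(u,x)<\frac{\delta m}2.
\end{equation}
By \eqref{eq:notvwb} and Kantorovich--Rubinstein duality, there are functions
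$f_u:\Sigma^m\to\R$, each $1$-Lipschitz for $d$, with
\[
 \sum_x\beta(x)f_u(x)=0\quad\text{for all }u,\qquad\qquad
 \sum_{u,x}\beta(ux)f_u(x)\ge3\epsilon.
\]

Let $X$ have distribution $\beta$, and cut it into blocks $X_0,X_1,\dots$ of length $m$.
Given $X$, choose labels $U_0,U_1,\ldots\in\Sigma^L$ independently, with
$\Pr(U_i=u\mid X)=\beta(uX_i)/\beta(X_i)$. Write $U=(U_0,U_1,\dots)$, and let $\beta_U$ be
the conditional distribution of $X$ given $U$. We show that $U$ confines $X$ to a set with a
small neighborhood, while carrying little information about any long prefix of $X$.

For $z\in\Sigma^{rm}$ with blocks $z_0,\dots,z_{r-1}$, put
\[
 F_U(z)=\frac1r\sum_{i<r}f_{U_i}(z_i),\qquad A_r(U)=\{z\in\Sigma^{rm}\mid F_U(z)\ge2\epsilon\}.
\]
The function $F_U$ is $1$-Lipschitz, so $F_U\ge\epsilon$ on $A_r(U)^\epsilon$. Let $Y$ have
distribution $\beta$ and be independent of $(X,U)$. By weak mixing, the block process
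$(X_i,Y_i)$ is ergodic. So is $(X_i,U_i,Y_i)$, which is a factor of the product of that
process with an independent, identically distributed one. Thus, almost surely,
$\lim_rF_U(X\up rm)\ge3\epsilon$ and $\lim_rF_U(Y\up rm)=0$. With Fubini's theorem, this
shows that almost surely
\begin{equation}\label{eq:t1}
 X\up rm\in A_r(U)\text{ for all large }r,\qquad\text{and}\qquad
 \beta(A_r(U)^\epsilon)\to0.
\end{equation}

We next show that almost surely, for all large $n$,
\begin{equation}\label{eq:t2}
 2^{-\delta n/2}\le\frac{\beta_U(X\up n)}{\beta(X\up n)}\le2^{\delta n/2}.
\end{equation}
We use the fact that nonnegative random variables $Z_n$ with $\E Z_n\le1$ almost surely
satisfy $Z_n\le n^2$ for large $n$. Applied to $\beta(X\up n)/\beta_U(X\up n)$, this gives
the lower bound. For the upper bound, let $s=\lfloor n/m\rfloor$, $W=X\up sm$,
$X^+=T^{sm}X$, $U^-=(U_i)_{i<s}$, and $U^+=(U_i)_{i\ge s}$. Writing $\Pr(W\mid\cdot)$ for the
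conditional probability of the observed value of $W$, and similarly for $U^-$, Bayes' rule
gives
\[
 \beta_U(W)=\Pr(W\mid X^+)\cdot\frac{\Pr(W\mid U^+)}{\Pr(W\mid X^+)}
 \cdot\frac{\prod_{i<s}\beta(U_i)}{\Pr(U^-\mid U^+)}\cdot2^{\sum_{i<s}\iota(U_i,X_i)}.
\]
Both fractions have expectation at most $1$. For the first, condition on $(X^+,U^+)$ and note
that $W$ and $U^+$ are conditionally independent given $X^+$. For the second, condition on
$U^+$. Furthermore,
\[
 -\log\Pr(W\mid X^+)=\sum_{j<sm}-\log\Pr(X[j]\mid T^{j+1}X)
\]
is an ergodic sum of a function with mean $\CH(\beta)$. Since
$\beta_U(X\up n)\le\beta_U(W)$, the ergodic theorem and \eqref{eq:info} give
\[
 \limsup_n\frac1n\log\beta_U(X\up n)<-\CH(\beta)+\frac\delta2
\]
almost surely. The upper bound in \eqref{eq:t2} now follows from the
Shannon--McMillan--Breiman theorem.

Choose $t$, at least the length of the strings in $V$, so that for each $v\in V$ the
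conditional probability, given $v\prefix X$, that \eqref{eq:t2} holds for all $n\ge t$
exceeds $\frac34$. Let $G$ be the event that \eqref{eq:t2} holds for all $n\ge t$, that
$X\up rm\in A_r(U)$, and that $\beta(A_r(U)^\epsilon)<\delta k^{-t}$. By \eqref{eq:t1}, for
all large $r$ we have $rm\ge t$ and $\Pr(G\mid v\prefix X)>\frac12$ for every $v\in V$. Fix
such an $r$.

For each $y\in\Sigma^t$ with $\Pr(G\text{ and }y\prefix X)>0$, choose by averaging a value
$\omega(y)$ of $U$ with $\beta_{\omega(y)}(y)>0$ and
\[
 \Pr(G\mid y\prefix X,\,U=\omega(y))\ge\Pr(G\mid y\prefix X).
\]
For such $y$, for $v\in V$ with $v\prefix y$, and for $z\in\Sigma^{rm}$ extending $y$, put
\[
 \nu_v'(z)=\frac{\beta(y)}{\beta(v)}\Pr(G\text{ and }z\prefix X\mid y\prefix X,\,U=\omega(y)).
\]
Put $\nu_v'(z)=0$ for all other $z$. The total mass of $\nu_v'$ is at least
$\Pr(G\mid v\prefix X)>\frac12$. If $v\prefix w$ and $|w|\le t$, then
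$\nu_v'(w)\le\beta(w)/\beta(v)$. If $|w|>t$, $\nu_v'(w)>0$, and $y=w\up t$, then
\eqref{eq:t2} holds at both $y$ and $w$ with $U=\omega(y)$, so
\[
 \nu_v'(w)\le\frac{\beta(y)}{\beta(v)}\cdot\frac{\beta_{\omega(y)}(w)}{\beta_{\omega(y)}(y)}
 \le2^{\delta|w|}\frac{\beta(w)}{\beta(v)}.
\]
Normalizing $\nu_v'$ therefore gives a probability measure satisfying (i) with $n=rm$. The
inequalities in (i) are strict and finite in number, so this measure can be made rational
without changing its support. All the supports lie in the union of at most $k^t$ sets
$A_r(\omega(y))$, each with $\beta(A_r(\omega(y))^\epsilon)<\delta k^{-t}$. This proves (ii).
\end{proof}

\end{document}
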